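# Nearly tight randomized bounds for online connected facility leasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In connected facility leasing, clients are served by leased facilities, which must be joined by permanent core edges that cost $M$ times their length. De Lima, San Felice and Lee gave competitive algorithms for $M=1$ and left the general case open. We determine the worst-case randomized competitive ratio of the general case, as a function of the number $n$ of requests, up to a factor $O(\lg\lg\lg n)$. For every $M$ and every number $K$ of lease types, we give an algorithm that is $O(\lg n\cdot\lg(1+\min\{K,\lg n\}))$-competitive against an oblivious adversary, with one or many commodities. This algorithm is not polynomial-time; a polynomial-time variant is $O(\min\{K,\lg n\}\cdot\lg n)$-competitive. When $M$, $K$ and the lease lengths may grow with $n$, we prove a lower bound of $\Omega(\lg n\lg\lg n/\lg\lg\lg n)$, even on tree metrics. Thus leasing makes online connected facility location asymptotically harder.

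**Keywords:** leasing optimization, connected facility location, multi-commodity, competitive online algorithms, lower bounds

## 1 Introduction

An algorithm for a **leasing problem** decides which resources to acquire and also for how long to hold them. There are $K$ lease types, and longer leases are typically cheaper per unit of time. Throughout the paper, $n$ is the number of requests.

Meyerson [13] introduced the model with the **parking permit problem**, which has a single resource. Its competitive ratio is $\Theta(K)$ for deterministic algorithms and $\Theta(\lg K)$ for randomized ones. Anthony and Gupta [2] studied offline leasing problems, among them the **facility leasing problem**. For this problem, Nagarajan and Williamson [14] gave a 3-approximation and an $O(K\lg n)$-competitive algorithm.

In the **connected facility location problem** (CFL), facilities are opened permanently and must be joined to a root by core edges, each of which costs $M\ge1$ times its length. Its competitive ratio is $\Theta(\lg n)$. The upper bound is due to Umboh [17] and to San Felice, Williamson and Lee [16], and the lower bound comes from the Steiner tree problem [9]. In the **multi-commodity** version (MCFL) of Grandoni and Rothvoß [7], requests are pairs of points and the core is a forest. San Felice, Fernandes and Lintzmayer [15] gave an $O(\lg^2 n)$-competitive algorithm for it.

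De Lima, San Felice and Lee [11, 12] combined the two models. In the **connected facility leasing problem** (CFLe) and its multi-commodity version (MCFLe), facilities are leased and core edges are permanent. In two further variants (LeCFLe and MLeCFLe), core edges are leased as well. They gave algorithms for all four problems when the smallest scale factor is 1, with competitive ratio $O(K\lg n)$ for the first two. They showed that a natural sample-and-augment algorithm has ratio $\Omega(n)$ already for $M=2$, and left larger scale factors open.

The lower bound noted in [12] is $\Omega(\lg K+\lg n)$. As a function of $n$ it is only logarithmic, since the parking permit instances behind the first term have $n$ exponential in $K$.

### 1.1 Our contribution

We show that the randomized competitive ratio of CFLe and of MCFLe, in the worst case over all other parameters, lies between
$$\Omega\!\left(\frac{\lg n\,\lg\lg n}{\lg\lg\lg n}\right)\qquad\text{and}\qquad O(\lg n\,\lg\lg n).$$
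The metric and the prices are known in advance, and the adversary is oblivious. An algorithm is $c$-competitive if its expected cost is at most $c$ times the optimum.

The upper bound is proved in Section 2. It holds for every $M$, and it is $O(\lg n)$ for constant $K$. One of its components solves a finite game of exponential size. Without that component we get a polynomial-time algorithm with the weaker ratio in Table 1. That ratio still gives the optimal bound $O(\lg n)$ for MCFL.

The lower bound is proved in Section 3. It holds for all four problems of [12], regardless of running time. Its instances have a large scale factor, $(\lg n)^{O(\lg\lg\lg n)}$ lease types, very long leases, and prices that depend on both the facility and the type, as the definition in [12] permits.

**Table 1.** Competitive ratios. Here $\bar K=\min\{K,\lg n\}$. Our algorithms are randomized and allow any $M$.

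| problem | previous algorithm | our algorithm | our polynomial-time algorithm |
|---|---|---|---|
| CFLe | $O(K\lg n)$ if $M=1$ [11] | $O(\lg n\lg(1+\bar K))$ | $O(\bar K\lg n)$ |
| MCFLe | $O(K\lg n)$ if $M=1$ [12] | $O(\lg n\lg(1+\bar K))$ | $O(\bar K\lg n)$ |
| MCFL | $O(\lg^2 n)$ [15] | $O(\lg n)$ | $O(\lg n)$ |

Both bounds come from the same difficulty. A core that passes near a client is useful only if it contains a facility offering a suitable lease. As the core grows, it keeps coming near better facilities, and connecting each of them is too expensive. So the algorithm must buy core edges ahead of the requests. Our main lemma shows how to do this with an overhead of $O(\lg\lg n)$, and the lower bound shows that nearly all of this overhead is necessary.

Several ingredients are borrowed. Our backbone uses the sampling of [3, 8] and merges components scale by scale, as in [4, 17]. Leases are chosen by the multiplicative updates of [1, 13]. The main lemma uses the minimax theorem to design an algorithm, an approach developed for other online problems by Kesselheim, Molinaro, Patton and Singla [10]. It buys edges for sampled future requests, as Garg *et al.* [5] do for independent arrivals. It draws the samples by the top-down rounding of Garg, Konjevod and Ravi [6], applied to a tree of possible futures. The lower bound nests one gadget at many scales, as Imase and Waxman [9] do.

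## 2 Multi-commodity connected facility leasing

An instance of MCFLe has a finite metric space $(V,d)$, viewed as a complete graph, facilities $F\subseteq V$, lease lengths $\delta_1,\dots,\delta_K$, prices $\gamma_k^f\ge0$, and a factor $M\ge1$. A lease $(f,k,\hat t)$ costs $\gamma^f_k$ and is **active** during $[\hat t,\hat t+\delta_k)$. A core edge $e$ costs $M\,d(e)$. We allow cycles in the core, since an edge that closes one can be skipped.

Requests $j=(u_j,v_j,t_j)$ arrive in order of time, and we call $u_j$ and $v_j$ the **ends** of $j$. After buying leases and core edges, the algorithm pays for a **route** between the ends. A route may **walk** along any edge, paying its length. It may also **hop** for free between two facilities that have active leases and lie in the same component of the core.

In CFLe there is a root facility $r$ whose leases are free. The core must connect every leased facility to $r$, and a client $u$ pays its distance to a facility with an active lease. A solution of CFLe is thus a solution of MCFLe for the pairs $(u,r)$, of no greater cost.

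### 2.1 Preliminaries

Since $M\ge1$, we have $\max_j d(u_j,v_j)\le\mathrm{opt}\le\sum_j d(u_j,v_j)$. Ignore requests with $u_j=v_j$, and split the sequence into phases. For $L=1,2,4,\dots$, the next phase has $N=4^L$ requests. The values of $L$ used sum to $O(\lg n)$.

Within a phase, put $j$ in group $a$ if $N^a\le d(u_j,v_j)<N^{a+1}$. Group $a$ has optimum at most $\min\{\mathrm{opt},N^{a+2}\}$, and $\mathrm{opt}\ge N^a$ if the group is nonempty. So the optima of the groups sum to at most $4\,\mathrm{opt}$.

We serve each group of each phase separately. After scaling, we may therefore assume that there are at most $N=4^L$ requests and that $1\le d(u_j,v_j)<N$. Then $1\le\mathrm{opt}\le N^2$. Fix an optimum solution. Let $F^*$ be its leasing cost, $S^*$ its core cost, and $c_j$ the length walked by request $j$.

An **offer** is a pair $o=(f,k)$. Discard the offers of price above $N^2$. Let $\bar\gamma(o)$ be the price of $o$ rounded up to one of $4^{-L},\dots,4^{2L}$, so that $\bar\gamma(o)\le4\gamma_k^f+1/N$. An offer **dominates** another if its rounded price is no larger and its length is no smaller.

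Grouping the offers by type or by rounded price gives $\kappa=\min\{K,3L+1\}$ **classes**, in each of which any two offers are comparable. Give the offers positive integer **ranks** so that each offer dominates those of its class whose rank is no larger.

### 2.2 The backbone

A **scale** is an integer $i\in[-L,L]$, and a **node** is a point of $V$ together with a scale. We maintain a forest of nodes. The parent of a node of scale $i$ has scale $i+1$ and is at distance at most $8\cdot4^i$. We also maintain **cross edges** between nodes of equal scale. Forest edges and cross edges are bought as core edges. Let $W$ be the sum of $4^i$ over all nodes, where $i$ is the scale of the node.

Let $\tau_j=\lfloor\log_4 d(u_j,v_j)\rfloor$. Algorithm 1 inserts request $j$.

> 1. **foreach** scale $i\le\tau_j$ and end $z$ of $j$ **do** create the node $(z,i)$, unless a node of scale $i$ is within $4^i$ of $z$;
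> 2. **foreach** scale $i<\tau_j$, end $z$, and root $w$ of scale $i$ within $4^{i+1}$ of $z$ **do** make $w$ a child of a node of scale $i+1$ within $4^{i+1}$ of $z$;
> 3. **while** two nodes of scale $\tau_j$, each within $4^{\tau_j+1}$ of some end, are not connected by cross edges of that scale **do** add a cross edge between them.

**Algorithm 1:** Insert$(j)$.

When a request arrives, we insert it with probability $p=\min\{1,L/M\}$. After this, let $s_j$ be the least integer $s\ge-L$ such that Insert$(j)$ would now do nothing at any scale $i\ge s$. An action in Line 2 belongs to the scale of the child.

**Lemma 1.** *(a) Consider the scales $i$ with $s_j\le i\le\tau_j$. At each of them, each end of $j$ has a node within $4^i$. Every node of such a scale $i$ within $4^{i+1}$ of an end has an ancestor of scale $\tau_j$ (possibly itself). All these nodes lie in one component of the core.*

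*(b) Forest edges and cross edges have total length $O(W)$. Moreover,*
$$M\cdot\mathbb E[W]=O(L)\cdot\mathrm{opt}\qquad\text{and}\qquad\mathbb E\Big[\sum_j4^{s_j}\Big]=O(\mathrm{opt}).$$

*Proof.* (a) The first claim follows from Line 1. By Line 2, a node of scale $i\in[s_j,\tau_j)$ within $4^{i+1}$ of an end has a parent. The parent is within $12\cdot4^i\le4^{i+2}$ of that end. By induction we reach scale $\tau_j$, where Line 3 applies.

(b) The cross edges of scale $i$ form a forest on the nodes of that scale, and each has length at most $12\cdot4^i$. This gives the first claim. It also shows that there are at most three actions at scale $i$ per node of that scale.

Fix $i$. For a node $(z,i)$, let $\varphi_z(y)=\max\{0,4^i/2-d(z,y)\}$. Nodes of scale $i$ are more than $4^i$ apart, so $\sum_z|\varphi_z(y)-\varphi_z(y')|\le d(y,y')$ for all $y,y'$. Suppose that request $j$ created $(z,i)$ and that $c_j<4^i/4$. From one end of $j$ to the other, $\varphi_z$ drops by $4^i/2$. Hence its variations along the optimum core edges sum to at least $4^i/4$. So such nodes contribute at most $4S^*/M$ to $W$ at each scale.

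The other nodes created by $j$ have $4^i\le4c_j$, and contribute at most $11c_j$ over all scales. Therefore
$$M\cdot\mathbb E[W]\le4(2L+1)S^*+11Mp\sum_jc_j=O(L)\cdot\mathrm{opt}.$$

If $p=1$, then $4^{s_j}=1/N$ for all $j$. Otherwise, let $s'_j\ge s_j$ be defined as $s_j$ is, but before the coin for $j$ is tossed. If $j$ is inserted and $s'_j>-L$, the insertion acts at scale $s'_j-1$. So the sum of $4^{s'_j}-1/N$ over inserted requests is at most $12W$. The coin for $j$ is independent of $s'_j$, which gives
$$\mathbb E\Big[\sum_j4^{s'_j}\Big]\le1+12\,\mathbb E[W]/p=O(\mathrm{opt}).\qquad\square$$

### 2.3 Buying core edges ahead

For a node $w$ of scale $i$ and a class $\ell$, let $q_\ell(w)$ be the largest rank of an offer of class $\ell$ whose facility is within $2\cdot4^i$ of $w$. Set $q_\ell(w)=0$ if there is no such offer.

A **history** is a sequence of steps. Each step creates a new node, or gives a root of some scale $i$ a parent of scale $i+1$ at distance at most $8\cdot4^i$. There are finitely many histories.

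Fix an integer $H\ge0$ and let $\Lambda=4^H$. A **lookahead rule** sees the steps one at a time and buys further core edges to maintain the following property.

> $(*)$ If a node $w$ of scale $i$ has an ancestor of scale $i+H$ and $q_\ell(w)>0$, then some offer of class $\ell$ and rank at least $q_\ell(w)$ has its facility connected to $w$ by the core and within $8\Lambda\cdot4^i$ of $w$.

For $H=0$ we can join each node to the best nearby offer of each class, using total length at most $2\kappa W$. A larger $H$ allows an exponentially smaller overhead.

**Lemma 2.** *If $H\ge1$ and $4^H\ge\kappa H$, there is a randomized lookahead rule that, on every history, buys edges of expected total length $O(HW)$.*

*Proof.* There are finitely many histories and finitely many deterministic rules. Consider the game whose payoff is the length bought minus $cHW$, for a suitable constant $c$. By the minimax theorem, it suffices to treat a history drawn from a known distribution and to buy expected length $O(H)\cdot\mathbb E[W]$. Write $\Pr[h]$ for the probability that $h$ is a prefix of the actual history.

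For each integer $\beta$, consider the forest induced by the scales in $[\beta H,(\beta+2)H)$. Each node lies in two of these forests, and each pair of nodes in $(*)$ lies together in at least one. So we may treat a single such forest. From now on, roots, parents and $W$ refer to it.

*Versions.* A **version** of a node $w$ is a pair $(w,h)$ such that the last step of the history $h$ creates $w$ or changes the root of its tree. The version is **born** when the steps seen so far form $h$. It is **current** until the next version of $w$ is born. Each change of root raises the scale of the root, so at most $2H$ versions of a node are born.

Let $b=(w',h')$ be a version such that $w'$ has a parent $w$ in $h'$. Define the parent of $b$ to be the version $(w,h)$ that is current in $h'$. Let $p(b)=\Pr[h']/\Pr[h]$, with $0/0=0$.

The versions from all possible histories now form a finite forest. The product of the values $p(\cdot)$ along the path from $a$ down to a descendant $b$ is the probability that $b$ is born given that $a$ is. We denote this product by $\Pr[b\mid a]$. A child changes root whenever its parent does. Hence, at any time, the current versions of a node and its ancestors form a path in the forest of versions.

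*Samples.* For each version $a$, draw a random subtree $\mathcal S_a$ rooted at $a$. Start with $a$, and include each child $b$ of an included version independently with probability $p(b)$. The samples are independent of each other and of the actual history. Note that $b\in\mathcal S_a$ with probability $\Pr[b\mid a]$, although different branches of $\mathcal S_a$ may come from incompatible futures.

When $a$ is born, we buy, for each $b\in\mathcal S_a\setminus\{a\}$, the edge between the node of $b$ and the node of its parent. We skip the edges that are already forest edges.

By linearity of expectation, we may pay for this as follows. For each descendant $b$ of $a$ that is actually born, $a$ charges the corresponding forest edge, provided that this edge was made after the birth of $a$. A version charges a given edge at most once.

If $a$ charges an edge $e$, then $a$ is a version of an ancestor of the lower endpoint of $e$. Moreover, $a$ was born before $e$ was made and is still current when $b$ is born. So $a$ was current when $e$ was made. Each ancestor has only one such version, and so $e$ is charged at most $2H$ times. The samples thus cost expected length at most $16H\cdot\mathbb E[W]$.

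*Connecting facilities.* Fix a class $\ell$ and a version $a_0$ of scale $i+H$, where scale $i$ also belongs to our forest. Let $b$ be at depth at most $H$ below $a_0$. Let $Y_b$ be the largest value of $q_\ell$ on the nodes of scale $i$ appearing in $\mathcal S_b$, or 0 if there are none.

Call $b$ a **record** if $Y_b>0$ and $Y_b>Y_a$ for every $a\ne b$ on the path from $a_0$ to $b$. When a record $b$ is born, take a node of $\mathcal S_b$ that attains $Y_b$, and join it to the facility of the corresponding offer. This edge has length at most $2\cdot4^i$. We do this for all $\ell$ and $a_0$.

To verify $(*)$, let $b$ and $a_0$ be the current versions of $w$ and of its ancestor of scale $i+H$. Then $Y_b=q_\ell(w)$. The highest version that maximizes $Y$ on the path from $a_0$ to $b$ is a record. It has connected an offer of rank at least $q_\ell(w)$ to the tree of $w$. Both $w$ and the sampled node are within $\frac83\Lambda4^i$ of the node of $a_0$. So the facility is within $(\frac{16}3\Lambda+2)4^i\le8\Lambda4^i$ of $w$.

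It remains to count records. For a version $a$ of scale at least $i+e$ and a threshold $\theta\ge0$, define
$$\nu_e(a,\theta)=\sum_b\Pr[b\mid a]\cdot\Pr\big[Y_b>\theta,\text{ and }Y_b>Y_{a'}\text{ for all }a'\ne b\text{ on the path from }a\text{ to }b\big],$$
where $b$ ranges over the versions at depth $e$ below $a$. We claim that
$$\nu_e(a,\theta)\le\Pr[Y_a>\theta].\tag{1}$$

For $e=0$ this is an equality. For $e\ge1$, condition on $Y_a$ and apply induction to the children $b$ of $a$:
$$\nu_e(a,\theta)=\sum_bp(b)\,\mathbb E\big[\nu_{e-1}(b,\max\{\theta,Y_a\})\big]\le\sum_bp(b)\Pr\big[Y_b>\max\{\theta,Y_a\}\big].$$
By construction, $Y_a=\max_bX_b$, where the $X_b$ are independent. Here $X_b$ is a fresh copy of $Y_b$ with probability $p(b)$, and is 0 otherwise. Hence the term for $b$ is at most the probability that $X_b$ exceeds $\theta$ and every other $X_{b'}$. These events are disjoint, and each implies $Y_a>\theta$. This proves (1).

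By (1) with $\theta=0$, given that $a_0$ is born, at most $H+1$ records for $(a_0,\ell)$ are born in expectation. Summing over classes and versions, the edges to facilities have expected length at most
$$2H\cdot\kappa\cdot(H+1)\cdot2\cdot4^{-H}\cdot\mathbb E[W]\le4(H+1)\,\mathbb E[W].\qquad\square$$

### 2.4 Leasing facilities

Algorithm 2 leases only the offers provided by $(*)$. At each scale it maintains a fractional solution, made of **candidate** leases with masses, and rounds it independently. Rounding may fail at one scale, in which case the request tries the next.

> **Input:** an instance as in Section 2.1, and a lookahead rule with parameter $H$
>
> **when** request $j$ arrives **do**
> 1. with probability $p$, run Insert$(j)$ and pass its steps to the lookahead rule;
> 2. **foreach** end $z$ of $j$ and scale $i$ with $s_j\le i\le\tau_j-H$ **do** process the **demand** $(z,i)$:
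>    - let $w$ be a node of scale $i$ within $4^i$ of $z$, and set $y\leftarrow0$;
>    - for each class $\ell$ with $q_\ell(w)>0$, take an offer $o_\ell$ given by $(*)$, and create for it a candidate of mass 0 starting at $t_j$;
>    - let $x_\ell$ denote the current total mass of the candidates of class $\ell$ that are active at $t_j$ and were created by demands $(z',i)$ with $d(z,z')\le2\cdot4^i$, including this demand;
>    - **while** $\sum_\ell x_\ell<1$ and $y<\Lambda4^i$ **do** add $1/N$ to $y$, and add $(x_\ell+1/\kappa)/(N\bar\gamma(o_\ell))$ to the mass of each new candidate, where $\ell$ is its class;
>    - buy each new candidate independently with probability $\min\{1,3\cdot\text{mass}\}$;
> 3. serve $j$ by a cheapest route.

**Algorithm 2:** Online algorithm for MCFLe.

**Theorem 1.** *For every $M\ge1$ and every $K$, CFLe and MCFLe have randomized online algorithms with competitive ratio $O(\lg n\cdot\lg(1+\min\{K,\lg n\}))$ against an oblivious adversary, with no bound claimed on the running time. They also have randomized polynomial-time algorithms with ratio $O(\min\{K,\lg n\}\cdot\lg n)$.*

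*Proof.* Let $Y$ be the sum of the final values of $y$ over all demands. We first bound $Y$.

A demand ends with $y\le\Lambda4^i$. So the demands of $j$ with $4^i\le c_j$ contribute $O(\Lambda c_j)$.

Now consider a demand $(z,i)$ of $j$ with $c_j<4^i$. Since $4^i\le d(u_j,v_j)$, the optimum route of $j$ uses a lease. Assign the demand to the first lease on that route, starting from $z$. Its facility is within $4^i$ of $z$, and hence within $2\cdot4^i$ of $w$.

Fix a scale $i$ and a lease of the optimum, whose offer $o$ has class $\ell$. For every demand of scale $i$ assigned to this lease, $o_\ell$ dominates $o$. The candidate for $o_\ell$ therefore stays active until the optimum lease expires. These demands are within $2\cdot4^i$ of each other, so each counts the class-$\ell$ candidates of the earlier ones.

Let $x$ be the total mass of these candidates. Each iteration of the loop for these demands starts with $x<1$ and multiplies $x+1/\kappa$ by at least
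$$1+\frac1{N\bar\gamma(o)}\ge2^{1/(N\bar\gamma(o))}.$$
So there are at most $1+N\bar\gamma(o)\lg(\kappa+1)$ such iterations. They contribute $O(\bar\gamma(o)\lg(\kappa+1))$ to $Y$.

At most $2N$ leases receive demands, and their rounded prices sum to at most $4F^*+2$. Summing over the $2L+1$ scales gives
$$Y=O\big(L\lg(\kappa+1)+\Lambda\big)\cdot\mathrm{opt}.$$

*Leasing cost.* An iteration raises the fractional cost of the candidates by at most $\sum_\ell(x_\ell+1/\kappa)/N\le2/N$. So the expected leasing cost is at most $6\,\mathbb E[Y]$.

*Routing cost.* Condition on the backbone and on the lookahead rule. This fixes all masses, since they do not depend on which candidates are bought. Call a demand **covered** if it ends with $\sum_\ell x_\ell\ge1$.

Fix an end $z$ of $j$. Let $i_0\ge s_j$ be least such that all demands $(z,i)$ of $j$ with $i\ge i_0$ are covered. Either $i_0=s_j$, or the demand $(z,i_0-1)$ ended with $y=\Lambda4^{i_0-1}$. So the sum of $\Lambda4^{i_0}$ over all ends is at most $2\Lambda\sum_j4^{s_j}+4Y$.

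Let $i_1\ge i_0$ be least such that $i_1>\tau_j-H$, or some candidate counted by the demand $(z,i_1)$ was bought. A covered demand has no bought candidate with probability at most $e^{-3}<1/8$. These events are independent across scales. Hence $\mathbb E[4^{i_1}]\le2\cdot4^{i_0}$.

If $i_1>\tau_j-H$ for some end of $j$, then walking directly costs less than $\Lambda4^{i_1}$. Otherwise, each end $z$ has an active lease whose facility is connected to a node $w'$ of scale $i_1$ with $d(z,w')\le3\cdot4^{i_1}$. By $(*)$, the facility is within $11\Lambda4^{i_1}$ of $z$. By Lemma 1(a), the two facilities lie in the same component, so the route can hop between them. By Lemma 1(b), the expected routing cost is $O(\Lambda\cdot\mathrm{opt}+\mathbb E[Y])$.

*Total cost.* Let $H$ be the least positive integer with $4^H\ge\kappa H$. Then $H=O(\lg(\kappa+1))$ and $\Lambda\le4\kappa H=O(LH)$. By Lemmas 1 and 2, the expected core cost is $O(LH)\cdot\mathrm{opt}$. The total is $O(L\lg(\kappa+1))\cdot\mathrm{opt}$.

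With $H=0$ instead, the algorithm runs in polynomial time and the total is $O(\kappa L)\cdot\mathrm{opt}$. Summing over groups and phases gives both claims for MCFLe.

For CFLe, run the algorithm on the pairs $(u,r)$, and treat the end $r$ first in Line 1 of Algorithm 1. Every scale in use then has a node at $r$. By Lemma 1(a), all nodes, and hence all leased facilities, are connected to $r$. Lease $r$ for free, and assign each client to its nearest active facility. This costs no more than its route. $\square$

MCFL is the case of a single lease type that never expires. We get the following bound, which is optimal by [9].

**Corollary 1.** *For every $M\ge1$, MCFL has a randomized polynomial-time $O(\lg n)$-competitive algorithm.*

## 3 A lower bound for connected facility leasing

We first label a tree so that a path through it keeps setting records, even against an opponent who explores many other branches ahead of it. We then turn this tree into a game, and play the game at many scales along a single optimum core path.

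The notation here is independent of Sections 2.1–2.4. Let $k$ be a sufficiently large power of 2, and call the elements of $[k]=\{1,\dots,k\}$ **colors**. Set
$$m=\lceil3\lg\lg k\rceil,\quad Q=2^m,\quad g=\Big\lfloor\frac{\lg k}{8(m+1)}\Big\rfloor,\quad R=4^{g(m+1)},\quad C=\Big\lfloor\frac{g^2m}{10^4}\Big\rfloor,$$
$$B=4CR^2,\qquad D=kQ^2/R,\qquad Z=RD=kQ^2,\qquad\mu=\frac{kQ^7}{CR}.$$
Then $k^{1/5}\le R\le k^{1/4}$, $\;Q=\Theta(\lg^3k)$, and $C=\Theta(\lg^2k/\lg\lg k)=o(Q)$.

### 3.1 A tree with many records

Let $\mathcal A$ be the complete $B$-ary tree of depth $2R$, and let $|u|$ be the depth of a vertex $u$. An **exploration** consists of a root-to-leaf path $v_0,\dots,v_{2R}$ and subtrees
$$\{v_0\}=E_0\subseteq E_1\subseteq\dots\subseteq E_{2R}$$
such that $v_t\in E_t\setminus E_{t-1}$ for $t\ge1$, and $E_{2R}$ has at most $CR$ vertices.

**Lemma 3.** *There are functions $q_\ell:\mathcal A\to\{0,1,\dots,R^{m+1}\}$, one for each color $\ell$, with the following properties.*

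*(a) For every $v$, the set $S(v)=\{\ell:q_\ell(v)>0\}$ has size at most $2\mu$.*

*(b) Given an exploration, call $\ell$ **fresh** at $t\ge1$ if $q_\ell(v_t)>q_\ell(u)$ for all $u\in E_t\setminus\{v_t\}$. Every exploration has at least $R/4$ values of $t$ at which at least $\mu/(16Q)$ colors are fresh.*

*Proof.* Let $G_a=4^{g(m+1-a)}$ for $0\le a\le m$. For $a\ge1$, let $\pi_a$ be the distribution on the integers in $[G_a,2^gG_a)$ with $\pi_a(x)$ proportional to $1/x$. The supports are disjoint, and $\pi_a(x)\le1/(xg\ln2)$. Let $\eta_a$ be the sum of the largest elements of the supports of $\pi_{a+1},\dots,\pi_m$. Then $\eta_a+1\le2^{1-g}G_a$.

A **profile** is a sequence $\tau=(t_0,\dots,t_m)$ with $t_0\in[R]$ and each $x_a=t_a-t_{a-1}$ in the support of $\pi_a$. There are at most $R^{m+1}$ profiles, and each has $t_m\le2R$. Define a distribution on profiles by $\pi(\tau)=R^{-1}\prod_a\pi_a(x_a)$. Under $\pi$, each $t_a$ takes any given value with probability at most $1/R$.

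*The labeling.* Draw independent uniform labels $\xi_{\ell,a}(u)\in[0,1]$ for all colors $\ell$, all $0\le a\le m$, and all $u\in\mathcal A$. An **$\ell$-chain** with profile $\tau$ is a sequence of vertices $u_0,\dots,u_m$ on one root-to-leaf path, at depths $t_0,\dots,t_m$, such that
$$\xi_{\ell,0}(u_0)\le\frac1{CR}\qquad\text{and}\qquad\xi_{\ell,a}(u_a)\le128\,\pi_a(x_a)\quad\text{for }a\ge1.$$
All these thresholds are at most $1/2$. Since $128^m=Q^7$, a given sequence at these depths is an $\ell$-chain with probability $(Q^7/C)\pi(\tau)$.

Number the profiles from 1 in lexicographic order. Let $q_\ell(v)$ be the largest number of a profile of an $\ell$-chain ending at $v$, or 0 if there is none. Then $\mathbb E|S(v)|\le\mu$.

*Rivals.* Fix an exploration. A **rival** of a profile $\tau$ is a pair $(a,u)$ such that

- $u\in E_{t_m}\setminus\{v_{t_a}\}$ and $|u|\ge t_a$, and
- if $a\ge1$, then $u$ is a descendant of $v_{t_{a-1}}$.

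Its threshold is $1/(CR)$ if $a=0$, and $128\,\pi_a(|u|-t_{a-1})$ otherwise. Let $h(\tau)$ be the sum of the thresholds of all rivals.

Say that $\tau$ **wins** for $\ell$ if $v_{t_0},\dots,v_{t_m}$ is an $\ell$-chain and, for every rival $(a,u)$, the label $\xi_{\ell,a}(u)$ exceeds its threshold. All labels involved are distinct, so
$$\Pr[\tau\text{ wins for }\ell]\ge(Q^7/C)\,\pi(\tau)\,e^{-2h(\tau)}.\tag{2}$$

If $\tau$ wins, then every other $\ell$-chain in $E_{t_m}$ has a strictly smaller profile. Otherwise, the first vertex at which it differs from the winning chain would give a rival whose label is at most its threshold. Hence $\ell$ is fresh at $t_m$, and no other profile with the same $t_m$ wins for $\ell$.

*The average of $h$.* We claim that $\mathbb E_{\tau\sim\pi}[h(\tau)]\le m/6$. Rivals with $a=0$ contribute at most 1.

Fix $u\in E_{2R}$. Let $e$ be the first index with $u\in E_e$, and let $\lambda=\max\{0,|u|-e\}$. Thus $\lambda$ measures how far ahead of the path $u$ was explored. Suppose that $(a,u)$ is a rival with $a\ge1$, and write $x=x_a$ and $y=|u|-t_{a-1}$.

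Since $u$ descends from $v_{t_{a-1}}$, we have $e\ge t_{a-1}$. We also have $e\le t_m\le t_a+\eta_a$ and $|u|\ge t_a$. Together these give
$$\max\{x,\lambda\}\le y\le x+\lambda+\eta_a.$$
For given $x$, this leaves $\min\{x,\lambda\}+\eta_a+1$ values of $y$. A given pair $(x,y)$ has probability at most $\pi_a(x)/R$. So the rivals $(a,u)$ with $a\ge1$ contribute to $\mathbb E[h]$ at most
$$\frac{128}{R(g\ln2)^2}\sum_{a=1}^m\ \sum_{x\in\operatorname{supp}\pi_a}\frac{\min\{x,\lambda\}+\eta_a+1}{x\max\{x,\lambda\}}.$$

The supports are disjoint. Hence the terms $\min\{x,\lambda\}$ contribute to the double sum at most
$$\sum_{x\le\lambda}\frac1\lambda+\sum_{x>\lambda}\frac\lambda{x^2}\le2.$$
The terms $\eta_a+1$ contribute at most $\sum_a2(\eta_a+1)/G_a\le4m/2^g\le1$. So $u$ contributes at most $800/(Rg^2)$. Summing over at most $CR$ vertices,
$$\mathbb E[h]\le1+800\,C/g^2\le1+0.08\,m\le m/6.$$

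*Conclusion.* By Markov's inequality, the profiles with $h(\tau)\le m/3$ have total mass at least $1/2$. For them, $e^{-2h(\tau)}\ge1/Q$. Let $\psi(t)$ be the mass of those with $t_m=t$. Since $\psi(t)\le1/R$ and $1\le t\le2R$, at least $R/4$ values of $t$ have $\psi(t)\ge1/(8R)$. These values depend only on the exploration.

By (2), at each such $t$ the expected number of fresh colors is at least $\mu/(8Q)$. Colors are independent. By the Chernoff bound, fewer than $\mu/(16Q)$ are fresh with probability at most $e^{-\mu/(64Q)}$. Likewise, $|S(v)|>2\mu$ with probability at most $e^{-\mu/3}$.

An exploration is specified by its path and by listing at most $CR$ vertices, each with its parent, its child index and its entry time. So the number of explorations, and also the number of vertices of $\mathcal A$, is $\exp(O(CR\lg R))$. Since $\mu/Q\ge k/R\ge R^3$, a union bound completes the proof. $\square$

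### 3.2 A game

Fix functions as in Lemma 3. We build a rooted tree $\Gamma$, starting with a path of $Z$ edges. We then perform $2R$ **stages**, each consisting of two operations.

1. From every current leaf, hang $B$ **access paths** of $D$ edges each.
2. Repeat $D$ times: give every current leaf one child for each tuple in $[k]^{Q^2}$. These children are the **facilities** of $\Gamma$.

Finally, hang a path of $7Z$ edges from each leaf. All leaves have depth $\Delta=12Z$, and all facilities have depth in $(Z,5Z]$.

The choices of access paths on the way from the root determine a vertex of $\mathcal A$. We call it the **state** of the last access path and of the facilities that follow it in the same stage. A facility with state $v$ has **$\ell$-quality** $q_\ell(v)$ if $\ell$ occurs in its tuple, and 0 otherwise.

A token moves from the root of $\Gamma$ to a leaf. In stage $t$ it takes a uniformly random access path, whose state we call $v_t$. Before each of the next $D$ moves, $Q^2$ independent uniform colors from $S(v_t)$ are announced, one at a time. Announcing $\ell$ issues the **order** $(\ell,q_\ell(v_t))$. The token then moves to the child given by the announced tuple. If $S(v_t)$ is empty, nothing is announced and the token moves to a fixed child.

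A player sees the past moves and announcements, and grows a subtree $\mathcal E$ of $\Gamma$ containing the root. An order $(\ell,q)$ is **met** if $\mathcal E$ contains a facility of $\ell$-quality at least $q$. After each announcement the player may add edges, paying 1 for each. It then pays 1 if the order is still not met.

**Lemma 4.** *Every deterministic player pays at least $(C-3)Z/4$ in expectation.*

*Proof.* Let $|\mathcal E|$ be the final number of edges. For each order, consider the conditional probability, given the past, that it is not met at the moment it is announced. Let $P$ be the sum of these probabilities. The player pays at least $|\mathcal E|$. It also pays at least 1 for each order not met when announced. So its expected payment is at least $\frac12\mathbb E[|\mathcal E|+P]$.

Call a vertex of $\mathcal A$ **explored** if $\mathcal E$ contains a whole access path with that state. While $\mathcal E$ has at most $(C-3)Z$ edges, at most $(C-3)R$ vertices are explored. The probability that, during this period, the token ever chooses a state that is already explored is at most $2R\cdot CR/B=1/2$. It suffices to show that otherwise $|\mathcal E|+P\ge(C-3)Z$.

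So suppose that $|\mathcal E|\le(C-3)Z$ and that the token never chooses an explored state. For $t\ge1$, let $E_t$ consist of $v_0,\dots,v_t$ and the vertices explored by the end of stage $t$. This is an exploration.

At most $CZ/(QD)\le R/8$ of the states $v_t$ have more than $QD$ facilities in $\mathcal E$. So there are at least $R/8$ stages $t$ in which at least $\mu/(16Q)$ colors are fresh and $\mathcal E$ has at most $QD$ facilities with state $v_t$.

In such a stage, every facility in $\mathcal E$ has its state in $E_t$. Hence only a facility with state $v_t$ can meet the order for a fresh color. The tuples of these facilities contain at most $Q^3D=\mu C/Q^2\le\mu/(32Q)$ colors. So at least $\mu/(32Q)$ colors of $S(v_t)$ remain unmet throughout the stage.

Since $|S(v_t)|\le2\mu$, each of the $DQ^2$ orders of the stage contributes at least $1/(64Q)$ to $P$. Therefore $P\ge ZQ/512\ge CZ$. $\square$

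### 3.3 From the game to leasing

**Theorem 2.** *For every sufficiently large $n$, every randomized online algorithm for CFLe, MCFLe, LeCFLe or MLeCFLe has competitive ratio*
$$\Omega\!\left(\frac{\lg n\,\lg\lg n}{\lg\lg\lg n}\right)$$
*on sequences of at most $n$ requests, when the lease lengths and the size of the metric are unrestricted. This holds against an oblivious adversary, on tree metrics, with $M\le n$ and $K=(\lg n)^{O(\lg\lg\lg n)}$.*

*Proof.* We construct a random sequence of clients that always has a cheap CFLe solution. We then show that every deterministic MCFLe algorithm has a large expected cost on the pairs $(u,r)$. Set
$$U=\Delta^k,\qquad\omega=Z^kU,\qquad M=Z\omega.$$

*The metric.* Fix a finite alphabet $\Sigma$ and, for each non-leaf vertex of $\Gamma$, a surjection from $\Sigma$ onto its children. A word over $\Sigma$ of length at most $\Delta$ then names a vertex of $\Gamma$.

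Let $T$ be the tree of all words of length at most $U$ over the alphabet $\Sigma^k$. Its edges have unit length, and its root $r$ is the empty word. When measuring lengths, we treat edges as line segments.

For $0\le b<k$, a **$b$-block** consists of a vertex whose depth is a multiple of $\Delta^{b+1}$ smaller than $U$, called its **top**, and the next $\Delta^{b+1}$ levels below it. The last of these levels is its **bottom**.

Map a vertex that is $j\Delta^b$ levels below the top to the following vertex of $\Gamma$. Read coordinate $b+1$ of the letters in positions $1,\Delta^b+1,\dots,(j-1)\Delta^b+1$ after the top, and take the vertex that this word names. Each edge of $\Gamma$ thus has **copies** in the block, which are paths of length $\Delta^b$. Copies of different edges are edge-disjoint.

A vertex mapped to a facility of $\Gamma$ is a facility of **band** $b$. Its depth determines its band. A positive $\ell$-quality $q$ in $\Gamma$ becomes $bR^{m+1}+q$ in $T$, and quality 0 remains 0. We shift the qualities in orders in the same way.

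*The leases.* There is one type for each pair $(\ell,q)\in[k]\times[kR^{m+1}]$. In lexicographic order, type number $\iota\ge1$ has length $\omega^\iota$. At a facility $f\ne r$, type $(\ell,q)$ has price
$$\begin{cases}Z^\ell U&\text{if $f$ has $\ell$-quality at least }q,\\ Z^{\ell+1}U&\text{otherwise.}\end{cases}$$
The root is a free facility. At each facility, longer leases cost at least as much in total and at most as much per unit of time.

*The clients.* For each $b$, divide $[0,U]$ into intervals of length $\Delta^{b+1}$, and run an independent token for each interval. Write its moves in the corresponding positions of coordinate $b+1$, using a fixed letter for each move. Fill all unused positions with a fixed letter. This defines a root-to-leaf path $\mathcal P$ in $T$. Each block whose top lies on $\mathcal P$ has its own run of the game.

An order announced at depth $j$ of $\Gamma$ is placed at the vertex of $\mathcal P$ that is $j\Delta^b$ levels below the top of its block. Orders are processed by increasing depth, and by order of announcement at equal depth. Only one band has orders at any given depth.

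Consider an order $(\ell,q)$ of band $b$, and let $\iota$ be the number of type $(\ell,q)$. The order generates $\omega$ clients at its vertex, divided into $Z^{k-\ell}\Delta^b$ **periods**. A period has $Z^\ell U/\Delta^b\le\omega$ clients, which arrive at instants $\omega^{\iota-1}$ apart. Any two periods, of the same or of different orders, are separated by more than the longest lease.

Band $b$ has at most $Q^2U/\Delta^b$ orders. So there are at most $kQ^2U\omega=Z^{k+1}U^2$ clients.

*The optimum.* Buy $\mathcal P$ as the core. For each period, lease type $(\ell,q)$ at the facility of $\mathcal P$ to which the token moves next. This lease covers the period and costs $Z^\ell U$. The clients of the period walk a total of $Z^\ell U$ to reach it. An order of band $b$ thus costs $2\omega\Delta^b$, and
$$\mathrm{opt}\le MU+2kQ^2\omega U=3MU.\tag{3}$$

*The algorithm as a player.* Fix a deterministic MCFLe algorithm. Replace each of its core edges by the corresponding path in $T$. From now on, the core means the union of these paths. This does not increase its length or destroy any connection.

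Fix a $b$-block whose top lies on $\mathcal P$. Measure lengths in units of $\Delta^b$, and measure depths from the top of the block. Call a facility of band $b$ in the block **usable** if the core connects it to the top or to the bottom of the block.

After the clients of each order of this block, let $\mathcal E$ be the subtree of $\Gamma$ spanned by its root and the images of the usable facilities. Condition on the runs of all other tokens. The input seen so far is then a function of the past moves and announcements of this token. So we have defined a deterministic player.

*Unmet orders are expensive.* Divide the price of each lease equally among the clients that arrive while it is active. Charge each client for its walking and for its shares of the leases it uses. We claim that if the order $(\ell,q)$ is left unmet, then each of its clients is charged at least $Z$ units.

First consider a lease that such a client uses at a facility $f\ne r$ of $\ell$-quality below $q$.

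- If its type precedes $(\ell,q)$, it is active for only one client and costs at least $ZU$.
- Otherwise, it costs at least $Z^{\ell+1}U$ and is active for at most $Z^\ell U/\Delta^b$ clients.

In both cases the share is at least $Z\Delta^b$, which is $Z$ units.

Now suppose that a client is charged less than $Z$ units. Apart from $r$, it uses only facilities of $\ell$-quality at least $q$. The interior of the block, that is, the block without its top and bottom, has no facility of a higher band. Facilities of lower bands have quality below $q$. So every facility that the client uses in the interior has band $b$ and depth in $[Z,5Z]$. The client also starts in this range of depths.

Hence the client cannot leave the interior by walking. Since it reaches $r$, it must hop out of the interior from one of these facilities. That facility is usable, so the order is met. This proves the claim. An unmet order therefore costs the algorithm at least $\omega Z\Delta^b=M\Delta^b$.

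*Edges of $\mathcal E$ are expensive.* The **zone** of the block is the set of its points that have depth at most $6Z$ and distance more than $1/2$ from $\mathcal P$. In the original metric, these points have distance in $(\Delta^b/2,\Delta^{b+1}/2]$ from $\mathcal P$. So the zones of different blocks along $\mathcal P$ are disjoint. Let $A$ be the length, in units, of the final core within the zone. We claim that
$$|\mathcal E|\le12A+15Z.\tag{4}$$

At most $5Z$ edges of $\mathcal E$ lie on the path of the token. If another edge of $\mathcal E$ has a whole copy in the core, then the lower half of that copy is in the zone. So there are at most $2A$ such edges.

The remaining edges are due to components of the core within the block that contain a usable facility but not the top. Let $c$ be the number of these components. Each accounts for at most $5Z$ remaining edges, namely those on the way from the top to its highest point.

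Each of these components reaches the bottom, so it contains a descending path from depth $5Z$ to depth $6Z$. These paths are disjoint, and their overlaps with $\mathcal P$ have total length at most $Z$. Apart from its overlap and a piece of length at most $1/2$, each path lies in the zone. Thus $c(Z-\frac12)\le A+Z$, which gives $5Zc\le10(A+Z)$. This proves (4).

*Summing over blocks.* Let $X$ be the number of unmet orders of the block. By (4), the player pays at most $12(A+X)+15Z$. Lemma 4 then gives $\mathbb E[A+X]=\Omega(C\Delta)$.

The algorithm pays at least $M\Delta^b(A+X)$ for the zone and the clients of this block. These payments are disjoint for different blocks. There are $U/\Delta^{b+1}$ blocks of band $b$ along $\mathcal P$, and there are $k$ bands. So the expected cost is $\Omega(kCMU)$. By (3) and Yao's principle [18], every randomized algorithm for MCFLe or CFLe has ratio $\Omega(kC)$.

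Choose $k$ to be the largest power of 2 with $Z^{k+1}U^2\le n$. Since $\lg(Z^{k+1}U^2)=\Theta(k\lg k)$, we have $k=\Theta(\lg n/\lg\lg n)$, and
$$kC=\Theta\!\left(\frac{k\lg^2k}{\lg\lg k}\right)=\Theta\!\left(\frac{\lg n\,\lg\lg n}{\lg\lg\lg n}\right).$$
Also $M\le n$ and $K=k^2R^{m+1}=(\lg n)^{O(\lg\lg\lg n)}$.

Finally, for LeCFLe and MLeCFLe, offer a single type of edge lease, with factor $M$ and length exceeding the time horizon. Then (3) still holds. Treating leased edges as permanent turns any online solution into an MCFLe solution of no greater cost. $\square$

## 4 Future research directions

A factor of $\lg\lg\lg n$ separates Theorems 1 and 2. It would also be useful to implement the lookahead rule of Lemma 2 in polynomial time. Our lower bound uses very long leases, and we do not know whether it persists when the time horizon is polynomial in $n$. Finally, our algorithms need permanent core edges. We do not know whether the ratio $O(\lg n\lg\lg n)$ can be attained when core edges are leased too.
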